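# A Short Proof of the 1/2-Approximation Guarantee for Beam Search in Diverse Plan Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

Diverse plan selection asks for $k$ plans from a given pool that are both of high quality and far from one another. Zhong, Shati, and Cohen (2024) consider a weighted sum of a non-negative monotone submodular quality function and the sum of pairwise metric distances. Their main theorem states that beam search, run with the quality weight halved, is a 1/2-approximation. We give a short, self-contained proof for every beam width, every tie-breaking rule and all non-negative weights. (The statement fails if either weight may be negative.) The standard proof for greedy search alone combines three distance inequalities and an identity using four tailored multipliers, and it treats one case separately. Our proof is a single induction based on a one-element exchange lemma. A classical modular lower bound on the quality function lets the same induction handle every beam width.

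## 1 Introduction

A planner is often more useful when it offers several substantially different alternatives. Two-stage diverse planners provide them by generating a large pool of plans and then choosing a small subset (Vadlamudi and Kambhampati 2016; Katz and Sohrabi 2020).

Zhong, Shati, and Cohen (2024), henceforth ZSC, treat the second stage as a bi-criteria problem and solve it with beam search. Their main guarantee, Theorem 2, extends a result of Borodin, Lee, and Ye (2012) on greedy search. There are two difficulties in proving it. First, a partial solution may overlap the optimal one, which complicates the accounting of distances. Second, the best partial solutions of successive beams need not be nested, whereas the greedy analysis relies on nesting. Our contributions are as follows:

- We handle overlap with an exchange lemma for metric distances, in which the shared plans are simply set aside.
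- We handle the lack of nesting by replacing the quality function, in the analysis only, with a modular lower bound that is exact on the ancestors of the returned set.
- We combine the two in one induction. It proves the 1/2 ratio for ZSC's algorithm and score, for all metrics, all non-negative monotone submodular quality functions and all non-negative weights.

## 2 Background

We follow the notation of ZSC, and abbreviate $S\cup\{x\}$ and $S\setminus\{x\}$ to $S+x$ and $S-x$.

### 2.1 Diverse Plan Selection

We are given a finite set of plans $\Pi$, an integer $k$ with $2\le k\le|\Pi|$, and an objective $f$ on subsets of $\Pi$. The task is to maximize $f$ over subsets of size $k$. Such a subset $T$ is a *1/2-approximation* if $f(T)\ge\frac12 f(O)$ for every $O\subseteq\Pi$ of size $k$.

### 2.2 Beam Search

Beam search maintains a family of partial solutions, called the *beam*, and ranks them by a score $\phi$ that may differ from $f$. Algorithm 1 is the procedure of ZSC. Keeping all singletons in $B_1$ reproduces their initialization with the $m$ best pairs.

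> **Algorithm 1: Beam search with score $\phi$ and width $m\ge 1$**
>
> 1. Let $B_0=\{\emptyset\}$ and $B_1=\{\{x\}:x\in\Pi\}$.
> 2. For $t=2,\dots,k$, form the *successors* $S+x$, where $S\in B_{t-1}$ and $x\in\Pi\setminus S$. Let $B_t$ consist of the $m$ highest-scoring successors, or all of them if there are fewer. Break ties arbitrarily.
> 3. Return a highest-scoring member $T$ of $B_k$.

Besides $B_0=\{\emptyset\}$ and the choice of $T$, the proof of the main theorem uses only two properties, valid for $1\le t\le k$:

- **(B1)** Every member of $B_t$ is a successor of a member of $B_{t-1}$.
- **(B2)** A successor left out of $B_t$ scores no higher than any member of $B_t$.

These also hold for greedy search started from the empty set, so the proof covers that algorithm too.

## 3 Bi-Criteria Objective

The objective is

$$f(S)=\alpha g(S)+\beta h(S),\qquad \alpha,\beta\ge0, \tag{1}$$

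where $g$ measures quality and $h$ measures diversity. ZSC write $\alpha,\beta\in\mathbb R$ in their theorem, but the weights must be read as non-negative: Example 2 in Appendix B shows that the claim fails if either may be negative.

### 3.1 Diversity Functions

Let $d$ be a *metric* on $\Pi$, meaning that it is symmetric, non-negative, zero on the diagonal and satisfies the triangle inequality. Distinct plans may be at distance zero. The two diversity functions are

$$h_{min}(S)=\min_{\{x,y\}\subseteq S}d(x,y),\qquad h_{sum}(S)=\sum_{\{x,y\}\subseteq S}d(x,y),$$

taken over unordered pairs of distinct plans. Summing over ordered pairs would only rescale $d$. We write $d(x,S)=\sum_{y\in S}d(x,y)$, so that $h_{sum}(S+x)=h_{sum}(S)+d(x,S)$ for $x\notin S$.

### 3.2 Quality Functions

A function $g$ is *monotone* if $g(S)\le g(S')$ whenever $S\subseteq S'$. It is *submodular* if

$$g(S+x)-g(S)\ge g(S'+x)-g(S')$$

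whenever $S\subseteq S'$ and $x\notin S'$, and *modular* if equality always holds. The function $g_{sum}$ of ZSC, a sum of individual plan qualities, is modular.

## 4 Approximation Guarantees

Section 4.1 reviews the earlier analyses, which Table 1 summarizes. Section 4.2 states our lemmas and the resulting guarantees. All proofs are in Appendix A.

| Analysis | Algorithm | Quality term | Treatment of $h_{sum}$ |
|---|---|---|---|
| Birnbaum and Goldman (2006) | Greedy | None | Factor-revealing linear programs |
| Borodin, Lee, and Ye (2012) | Greedy | Monotone submodular | Four relations, four multipliers, one separate case |
| This paper | Greedy and beam | Monotone submodular | One-element exchange |

*Table 1: Proofs of the ratio 1/2 for objectives containing $h_{sum}$.*

### 4.1 Greedy Search for Diverse Plan Selection

Ravi, Rosenkrantz, and Tayi (1994) proved a ratio of 1/4 for greedy search on $h_{sum}$, and Birnbaum and Goldman (2006) improved it to 1/2. Borodin, Lee, and Ye (2012) added a monotone submodular term and introduced the score

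$$\phi(S)=\tfrac{\alpha}{2}g(S)+\beta h_{sum}(S). \tag{2}$$

Theirs is the closest earlier proof, and the simplest we know of. Given the greedy set $G_t$ of size $t$ and an optimal set $O$, it considers $A=G_t\cap O$, $B=G_t\setminus O$ and $C=O\setminus G_t$. It applies an inequality of Ravi et al. to these parts three times, and decomposes $h_{sum}(O)$. It then adds the four relations with multipliers

$$\frac1{|C|-1},\qquad\frac{|C|-|B|}{k(|C|-1)},\qquad\frac{t}{k(k-1)},\qquad\frac{t|C|}{k(k-1)},$$

treating $|C|=1$ separately. The resulting bound is combined with submodularity and with $g(G_t)\le g(G_k)$, averaged over $C$, and summed over $t$. Later extensions follow the same calculation (Abbasi Zadeh and Ghadiri 2015; Zadicario and Milo 2026).

ZSC's supplement introduces two auxiliary lemmas for beam search. One is the same inequality of Ravi et al. The other says that the top members $B^1_t$ of the beams satisfy

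$$\phi(B^1_t)\ge\phi(B^1_{t-1}+x)\quad\text{for all }x\notin B^1_{t-1}. \tag{3}$$

Only the opening of that supplement was available to us, so our detailed comparison is with the proof of the greedy result that it extends.

### 4.2 Approximation Guarantees for Beam Search

Instead of comparing each partial solution with the whole optimum, we compare it with every set of its own size. Lemma 1 supplies the step from one size to the next. Its proof averages the triangle inequality, as in Ravi et al., but does so at one extremal plan. The resulting induction is patterned on exchange proofs that greedy search is optimal for matroids and valuated matroids (Dress and Wenzel 1990).

**Lemma 1.** *Let $d$ be a metric, and let $S,X\subseteq\Pi$ with $|X|=|S|+1$. Then some $x\in X\setminus S$ satisfies*

$$d(x,X-x)\le 2\,d(x,S).$$

Property (3) alone does not imply the ratio 1/2 for submodular quality, as Example 1 in Appendix B shows. We use the stronger fact that every ancestor of the returned set survived pruning. Lemma 2 gives a modular function that agrees with $g$ on those ancestors. The construction is the greedy vector of Edmonds (1970), which Narasimhan and Bilmes (2005) also use as a tight modular lower bound.

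**Lemma 2.** *Let $g$ be monotone and submodular with $g(\emptyset)=0$. Let $T_0\subseteq\dots\subseteq T_k=T$ and $O$ be subsets of $\Pi$. There are weights $w(x)$, $x\in\Pi$, such that $w(S)=\sum_{x\in S}w(x)$ satisfies:*

- *(a) $w(S)\le g(S)$ for all $S\subseteq\Pi$, with equality for $S=T_0,\dots,T_k$;*
- *(b) $g(O)\le g(T)+w(O)$.*

We number the theorems as ZSC do. Theorem 1 needs neither lemma. It follows from the standard packing argument (Ravi, Rosenkrantz, and Tayi 1994), and we include it only for completeness.

**Theorem 1.** *If $d$ is a metric, Algorithm 1 with score $h_{min}$ returns a 1/2-approximation for $h_{min}$.*

The main theorem follows from Lemmas 1 and 2.

**Theorem 2.** *Let $d$ be a metric, let $g$ be non-negative, monotone and submodular, and let $\alpha,\beta\ge0$. For every width and tie-breaking rule, Algorithm 1 with score (2) returns a 1/2-approximation for $f=\alpha g+\beta h_{sum}$.*

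For modular quality, such as $g_{sum}$, the same induction also covers beam search that is scored by the objective itself.

**Corollary 1.** *In the setting of Theorem 2, suppose that $g$ is modular. Then Algorithm 1 with score $f$ returns a set $T$ with $f(T)\ge\alpha g(O)+\frac\beta2h_{sum}(O)$ for every $O$ of size $k$.*

## 5 Discussions and Future Work

The proof of Theorem 2 never refers to the width. It therefore applies when the width varies between iterations, and whether or not duplicate sets are removed from the beam. The guarantee also holds if the final member of $B_k$ is chosen by $f$, since this cannot lower the objective value.

The triangle inequality enters that proof only once. Suppose it is relaxed to $d(x,y)\le\rho\,(d(x,z)+d(z,y))$ with $\rho\ge1$. Then Lemma 1 holds with $2\rho$ in place of 2, and the induction holds with $h(X)/\rho$ in place of $h(X)$. This gives the ratio $1/(2\rho)$ for beam search, which Abbasi Zadeh and Ghadiri (2015) obtained for greedy search.

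We do not analyze the score $f$ for general submodular quality, nor how the worst-case ratio depends on the width. Both are natural questions for further work.

## 6 Conclusion

We gave a short proof that beam search with score (2) is a 1/2-approximation for non-negative combinations of non-negative monotone submodular quality and the sum of metric distances. An exchange lemma replaces the multiplier calculation of the greedy analysis, and a modular lower bound along the ancestors of the output makes the argument independent of the beam width.

## A Proofs

**Proof of Lemma 1.** Let $P=X\setminus S$, $Q=S\setminus X$ and $r=|Q|$, so that $|P|=r+1$. Choose $x\in P$ to maximize $d(x,Q)$. For each $y\in P-x$, averaging $d(x,y)\le d(x,q)+d(y,q)$ over $q\in Q$ gives

$$d(x,y)\le\frac{d(x,Q)+d(y,Q)}{r}\le\frac{2\,d(x,Q)}{r}.$$

There are $r$ such plans $y$, so $d(x,P-x)\le2\,d(x,Q)$. (Both sums are empty if $r=0$.) Adding $d(x,X\cap S)\le2\,d(x,X\cap S)$ proves the lemma. ∎

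**Proof of Lemma 2.** List $\Pi$ as $\pi_1,\dots,\pi_n$ so that $T_0,\dots,T_k$ and $T\cup O$ are prefixes of the list, and set

$$w(\pi_i)=g(\{\pi_1,\dots,\pi_i\})-g(\{\pi_1,\dots,\pi_{i-1}\})\ge0.$$

By telescoping, $w=g$ on every prefix. If a set $S$ is built by adding its members in list order, submodularity shows that each member $x$ increases $g$ by at least $w(x)$. This proves (a). For (b),

$$g(O)\le g(T\cup O)=w(T\cup O)\le w(T)+w(O)=g(T)+w(O).\qquad∎$$

**Proof of Theorem 1.** Let $|O|=k$ and $\delta=h_{min}(O)$. We may assume $\delta>0$. The top member of $B_2$ is a farthest pair, so its score is at least $\delta$.

Suppose that $3\le t\le k$ and that $S\in B_{t-1}$ scores at least $\delta/2$. By the triangle inequality, each plan of $S$ is at distance less than $\delta/2$ from at most one plan of $O$. Since $|S|<k$, some $x\in O$ is at distance at least $\delta/2$ from every plan of $S$. Then $x\notin S$, and the successor $S+x$ scores at least $\delta/2$. Hence so does the top member of $B_t$, and the theorem follows by induction. ∎

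**Proof of Theorem 2.** Absorb $\alpha$ into $g$ and $\beta$ into $d$, and write $h=h_{sum}$. Doubling the score changes no comparison, so we may take

$$f=g+h,\qquad\phi=g+2h.$$

We may also assume $g(\emptyset)=0$. Subtracting this constant does not affect the search, and adding a non-negative constant back to $f$ preserves $2f(T)\ge f(O)$.

Let $T$ be the returned set and let $|O|=k$. By (B1), there is a chain $\emptyset=T_0\subset\dots\subset T_k=T$ with $T_t\in B_t$. Take $w$ from Lemma 2 and put $\psi=w+2h$. Then $\psi\le\phi$, with equality at every $T_t$.

Let $S_t$ maximize $\psi$ over $B_t$. For $t\ge1$, it also maximizes $\psi$ over *all* successors of members of $B_{t-1}$, because by (B2) a successor $R\notin B_t$ satisfies

$$\psi(R)\le\phi(R)\le\phi(T_t)=\psi(T_t)\le\psi(S_t).$$

We show by induction on $t=0,\dots,k$ that

$$\psi(S_t)\ge w(X)+h(X)\quad\text{for every }X\subseteq\Pi\text{ with }|X|=t. \tag{4}$$

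For $t=0$, both sides are zero. For $t\ge1$, let $x\in X\setminus S_{t-1}$ be given by Lemma 1. That lemma and the induction hypothesis for $X-x$ yield

$$\begin{aligned}
\psi(S_t)\ge\psi(S_{t-1}+x)&=\psi(S_{t-1})+w(x)+2\,d(x,S_{t-1})\\
&\ge w(X-x)+h(X-x)+w(x)+d(x,X-x)\\
&=w(X)+h(X).
\end{aligned}$$

Finally, $\phi(T)\ge\phi(S_k)\ge\psi(S_k)$. By (4) with $X=O$ and Lemma 2(b),

$$2f(T)=g(T)+\phi(T)\ge g(T)+w(O)+h(O)\ge f(O).\qquad∎$$

**Proof of Corollary 1.** Adding a constant to $g$ shifts both sides of the claim equally, so assume $g(\emptyset)=0$. Apply the preceding proof with quality $\alpha g$ and metric $\frac\beta2d$. Its score $\phi$ is then the original objective $f$, and $w=\alpha g$ by modularity. The claim is $\phi(T)\ge\psi(S_k)$ combined with (4) for $X=O$. ∎

## B Examples

Neither example is used in the proofs.

**Example 1 (property (3) is not sufficient).** Let $k=5$, $f=g+h_{sum}$ and $\phi=g+2h_{sum}$. Seven plans are lines of a $5\times5$ grid, namely the rows $r_1,\dots,r_5$ and two columns $c_1,c_2$. Five further plans cover no cells and form a set $J$. Let $g$ count the cells covered. Distances are 0 between lines, 1 between distinct plans of $J$, and $1/2$ between a line and a plan of $J$. The sets

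$$\{c_1,c_2\},\quad\{c_1,c_2,r_1\},\quad\{c_1,c_2,r_1,r_2\},\quad J$$

have scores 10, 13, 16 and 20. The first is a best pair, and each later set scores exactly as much as the best successor of the set before it. The sequence therefore satisfies (3). However, $f(J)=10$, while the five rows have value 25. By Theorem 2, no run of Algorithm 1 with this score returns $J$.

**Example 2 (negative weights).** Let $k=2$, and place plans $a,b,c$ at positions $0,1,5$ on the real line. For any width, Algorithm 1 with score (2) returns the pair that maximizes $\alpha g+2\beta h_{sum}$. Take $g$ modular, as below. The last two columns list the pairs in the order $ab,bc,ac$.

| $(\alpha,\beta)$ | Qualities of $a,b,c$ | $\alpha g+2\beta h_{sum}$ | $f$ |
|---|---|---|---|
| $(1,-1)$ | $1,1,6$ | $0,-1,-3$ | $1,3,2$ |
| $(-1,1)$ | $0,0,5$ | $2,3,5$ | $1,-1,0$ |

In the first row the returned value is 1 and the optimum is 3. In the second, the returned value is 0 and the optimum is 1.

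## References

Abbasi Zadeh, S.; and Ghadiri, M. 2015. Max-Sum Diversification, Monotone Submodular Functions and Semi-metric Spaces. arXiv:1511.02402.

Birnbaum, B. E.; and Goldman, K. J. 2006. An Improved Analysis for a Greedy Remote-Clique Algorithm Using Factor-Revealing LPs. In *APPROX-RANDOM*.

Borodin, A.; Lee, H. C.; and Ye, Y. 2012. Max-Sum Diversification, Monotone Submodular Functions and Dynamic Updates. In *PODS*, 155–166. Extended version with A. Jain, arXiv:1203.6397.

Dress, A. W. M.; and Wenzel, W. 1990. Valuated Matroids: A New Look at the Greedy Algorithm. *Applied Mathematics Letters*, 3(2): 33–35.

Edmonds, J. 1970. Submodular Functions, Matroids, and Certain Polyhedra. In *Combinatorial Structures and Their Applications*, 69–87.

Katz, M.; and Sohrabi, S. 2020. Reshaping Diverse Planning. In *AAAI*, 9892–9899.

Narasimhan, M.; and Bilmes, J. 2005. A Submodular-Supermodular Procedure with Applications to Discriminative Structure Learning. In *UAI*.

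Ravi, S. S.; Rosenkrantz, D. J.; and Tayi, G. K. 1994. Heuristic and Special Case Algorithms for Dispersion Problems. *Operations Research*, 42(2): 299–310.

Vadlamudi, S. G.; and Kambhampati, S. 2016. A Combinatorial Search Perspective on Diverse Solution Generation. In *AAAI*.

Zadicario, R.; and Milo, T. 2026. Fast and Private Max-Sum Diversification. arXiv:2607.17196.

Zhong, S.; Shati, P.; and Cohen, E. 2024. Bi-Criteria Diverse Plan Selection via Beam Search Approximation. In *SoCS*. doi:10.1609/socs.v17i1.31557. With separately published appendices.
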